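# A Universal Memory Law for Multi-Agent Consensus and the Trade-off Between Depth and Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

In the memory consensus protocol, agents repeatedly copy a present or past colour of a random neighbour. The age of the copied colour follows a fixed law shared by all agents, and the largest possible age is the *depth* of that law. Simulations show that memory can speed up consensus, but they do not tell us which law to use or what additional depth is worth.

We study both questions on arbitrary strongly connected weighted directed graphs, with worst-case initial histories. For each $m\ge1$ we give an explicit inverse-square law of depth $m$. On every graph, its pairwise meeting time is $O((M+m)\log(m+1))$, where $M$ is the best meeting time on that graph among all laws of depth at most $m$. No graph-independent law can reduce the logarithmic factor to $o(\log m/(\log\log m)^2)$. For full consensus on $n$ nodes, our guarantee loses a further factor $O(\log(nm))$. We also show that, over graphs with average hitting time at most $K\ge2$ and for $m\le K$, the optimal worst-case consensus time at depth $m$ is $\Theta(K^2/m+K\log^2K)$.

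## 1 Introduction

A group of autonomous agents often has to settle on one of several options using only local communication. In the voter model, each agent simply copies the colour of a random neighbour at every round. On graphs with a periodic structure this process may never finish, and on nearly periodic graphs it may be very slow.

Kohan Marzagão et al. (2021) proposed letting agents copy colours from the previous $m$ rounds as well. They proved that this removes deadlocks and computed the winning probability of each colour. Their experiments with one layer of memory showed faster consensus on several topologies. They left open the theory of convergence times, including the trade-off between the number of layers and speed.

Two pieces of information can pass through the same nodes without merging, because they pass at different times. Memory changes their relative timing. However, the useful amount of change depends on the graph, and consulting old colours slows everything down. One might therefore expect the memory law to need tuning to the network. We show that little is lost without tuning: it suffices to spend equal time on each of the roughly $\log m$ scales of delay.

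Our results concern strongly connected weighted directed graphs, laws shared by all agents and fixed in time, and worst-case initial histories. No reversibility or aperiodicity is assumed. Write $T$ for the expected consensus time, $M$ for the expected pairwise meeting time, and $L=1+\ln m$. Our contributions are:

1. **A universal law.** One explicit law $p^{(m)}$ of depth $m$ satisfies
$$M(G,p^{(m)})\le C\,(L+d/m)\,\bigl(M(G,q)+m\bigr)$$
for every graph $G$ and every law $q$ of any depth $d$. The same holds for $T$ with an extra factor $\log(n(m+1))$ (Theorem 1). For $M$, the factor $L$ is optimal up to $O((\log L)^2)$ (Theorem 4).
2. **A bound on consensus time.** If $G$ has average hitting time $K$, then $T(G,p^{(m)})=O(K^2/m+KL^2+mL)$, for any number of colours (Theorem 2).
3. **A matching lower bound.** On the directed cycle, every law of depth at most $m$ needs $\Omega(K^2/m+K\log^2K)$ rounds (Theorem 3). This determines the worst-case trade-off up to constants for $m\le K$.

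## 2 Background and Main Definitions

Throughout, $G$ is a strongly connected weighted directed graph on $n\ge2$ nodes. Its weights form a stochastic matrix $P$ with stationary distribution $\pi$. The letters $C,c$ denote positive absolute constants that may change from line to line.

The **average hitting time** $K$, or Kemeny's constant, is the expected time for the $P$-chain to reach an independent target drawn from $\pi$. It does not depend on the starting node (Aldous and Fill 2002, Chapter 2), and it is at most the maximum hitting time.

### 2.1 Memory Consensus Protocol

**Definition 1 (Memory Consensus Protocol).** A **memory law** of **depth** $d\ge0$ is a probability vector $p=(p_0,\dots,p_d)$ with $p_d>0$. The colours at rounds $-d,\dots,0$ form the initial history. To obtain its colour at round $t+1$, each node $v$ independently picks a node $u$ with probability $P(v,u)$ and an age $i$ with probability $p_i$. It then copies the colour that $u$ had at round $t-i$.

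Consensus is reached at the first $t\ge0$ at which all colours of rounds $t-d,\dots,t$ agree. We write $T(G,p)$ for the largest expected consensus time over initial histories with any number of colours.

Tracing a colour backwards through the rounds gives the following object.

**Definition 2 (Lineages).** A **delay** is a variable $D$ with $\Pr(D=i+1)=p_i$. We write $\sigma=\mathbb ED$, so that $\operatorname{Var}D\le(d+1)\sigma$. A **lineage** from $(x,i)$ is the sequence of **points** $(X_a,\tau_a)$, $a\ge0$, where $X$ is a $P$-chain from $x$ and $\tau_a=i+D_1+\dots+D_a$, with independent delays. We call $a$ the step and $\tau_a$ the time. The starting time $i$ lies in $\{0,\dots,d\}$, and is $0$ unless stated otherwise.

A **collision** of two lineages is a common point. They **meet** at the time of their first collision. We write $M(G,p)$ for the largest expected meeting time of two independent lineages, over all starting nodes and times.

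For a lineage from $(x,0)$, let $Q_s(x,v)$ be the probability that it contains $(v,s)$, and let $u_s$ be the probability that it has a point at time $s$. Thus
$$Q_s(x,v)=\sum_a\Pr(\tau_a=s)P^a(x,v),\qquad u_s=\sum_a\Pr(\tau_a=s).$$

We use two consequences of the Markov property.

- **Restarting.** If from every start two lineages meet by time $t$ with probability at least $\beta$, then $M\le t/\beta$.
- **First collision.** Let $Z$ be the sum of weights $h(v)\ge0$ over collisions $(v,s)$ with $s<t$. Then
$$\mathbb EZ\le\Pr(\text{meet before }t)\,\max_x\sum_{s<t}\sum_vh(v)Q_s(x,v)^2.\tag{1}$$

The next proposition is the usual voter model duality (see Hassin and Peleg 2001), adapted to memory.

**Proposition 1 (Duality).** For a law of depth $d$,
$$\max(d,1)\le M\le3T,\qquad T\le CM\log(n(d+1)).$$
The bound $M\le3T$ holds even if only two colours are allowed.

*Proof.* The first inequality follows from the allowed starting points. Fix a round $t$, and let the point $(v,s)$ stand for node $v$ at round $t-s$. The $n(d+1)$ stored colours trace back along coalescing lineages, which are independent until they collide and identical afterwards. Each stored colour is the initial colour at the first point of its lineage with time at least $t$.

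Colour the initial history by independent fair coins. If two lineages have not met by time $t+d$, their colours differ with probability $1/2$. Summing over $t$ gives $T\ge(M-d)/2$. Also $T\ge d$, since round $0$ stays in memory for $d$ rounds. Hence $M\le3T$.

By Markov's inequality and restarting, a given pair has not met by time $j\lceil2M\rceil$ with probability at most $2^{-j}$. A union bound gives the last claim. ∎

### 2.2 The Inverse-Square Law

**Definition 3 (Inverse-Square Law).** Let $m\ge1$ and $L=1+\ln m$. Draw a **window** $W\in\{2,\dots,m+1\}$ with
$$\Pr(W>j)=\frac1{4Lj}+\frac1{4m}\qquad(2\le j\le m),$$
and then draw the age uniformly from $\{0,\dots,W-1\}$. The resulting law is $p^{(m)}$.

**Example 1.** We have $p^{(1)}=(\frac12,\frac12)$. In general, $p^{(m)}_i$ is nonincreasing in $i$, and for $2\le i\le m$ it has order $1/(Li^2)+1/m^2$.

## 3 Framework and Upper Bounds on Duration of Processes

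We organise the analysis around four questions.

- **Q1 Choice of Law:** Can one law compete with the best law for each graph?
- **Q2 Depth vs Speed:** How quickly can consensus be reached with $m$ layers?
- **Q3 Limits of Memory:** Could another law give a better trade-off?
- **Q4 Unknown Networks:** What must be lost by choosing the law before the graph?

This section answers Q1 and Q2. Section 4 answers Q3 and Q4.

### 3.1 A Framework to Study Inverse-Square Lineages

In this subsection, lineages use $p^{(m)}$. Let $W_1,W_2,\dots$ be their windows, and put
$$\Delta_k=(W_1^2+\dots+W_k^2)^{1/2},\qquad\kappa(k)=\mathbb E[1/\Delta_k].$$

**Proposition 2 (Smoothing).**

(a) We have $\sigma\le7/4$ and $u_s\ge1/4$ for all $s\ge0$.

(b) For $k\ge1$, we have $\max_s\Pr(\tau_k=s)\le C\kappa(k)$ and
$$\kappa(k)\le C\Bigl(\frac1{\sqrt{mk}}+\frac Lk\,e^{-k/(8m)}\Bigr).\tag{2}$$

(c) Fix $s$, and let $k\ge1$ be an index determined by the windows. The sequence $\alpha(a)=\Pr(\tau_a=s,\ a\ge k)$ can be written as $\sum_I\omega_I\mathbf 1_I$, a sum over integer intervals with $\omega_I\ge0$ and $\sum_I\omega_I\le C\,\mathbb E[1/\Delta_k]$.

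*Proof.* (a) Summing the tail gives $\mathbb EW\le5/2$, so $\sigma=(\mathbb EW+1)/2\le7/4$. Decomposing by the last point up to time $s$ gives, for any law,
$$1=\sum_{j=0}^su_{s-j}\Pr(D>j)\le u_s+\sigma-1.\tag{3}$$

(b) Given the windows, $\tau_k$ is a sum of independent discrete uniform variables. Its mass function $f$ is therefore log-concave, with variance $\sum_{i\le k}(W_i^2-1)/12\ge\Delta_k^2/16$. If $\beta=\max f$, then $f$ falls below $\beta/2$ within distance $\lceil2/\beta\rceil$ of its mode, and log-concavity gives geometric decay on that scale. The variance is thus at most $C/\beta^2$, so $\max f\le C/\Delta_k$.

For (2), use
$$\kappa(k)=\frac2{\sqrt\pi}\int_0^\infty\bigl(\mathbb Ee^{-x^2W^2}\bigr)^k\,dx.$$
For $x\le1/m$, the event $W=m+1$ gives $1-\mathbb Ee^{-x^2W^2}\ge mx^2/8$. For $1/m\le x\le1$, the event $W>\lfloor1/x\rfloor$ gives $1-\mathbb Ee^{-x^2W^2}\ge x/(8L)+1/(8m)$. For $x\ge1$, the integrand is at most $e^{-4kx^2}$. Integrating over the three ranges proves (2).

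(c) Condition on all windows and on the delays after step $k$. The conditional version of $\alpha(a)$ is $\mathbf 1_{a\ge k}\,f(s-(\tau_a-\tau_k))$. Since $f$ is unimodal and $\tau_a-\tau_k$ increases with $a$, this sequence is unimodal, with maximum at most $C/\Delta_k$. Write it as the integral of the indicators of its level sets, which are intervals, and take expectations. ∎

Smoothing lets us pass from stationary starting nodes to arbitrary ones. Condition (ii) below is a shift-coupling in the sense of Aldous and Thorisson (1993).

**Proposition 3 (Reduction to a Stationary Start).** Let $t\ge m$ be an integer, and suppose that:

(i) two independent lineages from $\pi$-distributed nodes meet before time $t$ with probability at least $c_0>0$;

(ii) for every $x$, a $P$-chain $X$ from $x$ and a stationary $P$-chain $Y$ can be coupled so that $X_{A+i}=Y_{B+i}$ for all $i\ge0$, where the random indices satisfy
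$$\mathbb EA,\ \mathbb EB\le t,\qquad\mathbb E|A-B|\le2\min(t/L,\sqrt{mt}).$$

Then $M(G,p^{(m)})\le C_0t$, where $C_0$ depends only on $c_0$.

*Proof.* We have
$$Q_s(x,\cdot)-u_s\pi=\mathbb E\sum_a\Pr(\tau_a=s)(\delta_{X_a}-\delta_{Y_a}).$$
For each $j$, $\sum_{a<j}\Pr(\tau_a=s)\le\Pr(\tau_j>s)\le2j/s$. Fix $k\ge1$ and discard the terms with $a<k$. By Proposition 2(c), the remaining weights satisfy $\sum_a|\alpha(a+1)-\alpha(a)|\le C\kappa(k)$. Discard also the steps of $X$ before $A$ and of $Y$ before $B$, and pair $X_{A+i}$ with $Y_{B+i}$. This gives
$$\|Q_s(x,\cdot)-u_s\pi\|_1\le C\frac{k+t}s+C\kappa(k)\,\mathbb E|A-B|\le C\Bigl(\frac{k+t}s+\sqrt{\frac tk}+\frac tk\Bigr).$$
Taking $k$ to be a large multiple of $t$, we find an integer $C_1=C_1(c_0)$ such that this is at most $c_0/64$ for all $s\ge C_1t$.

Now take two lineages with arbitrary starts, and consider the event that both have a point at time $C_1t+m$. The sub-probability law of their nodes on this event is within $c_0/32$ in $\ell^1$ of $\beta\,\pi\otimes\pi$, for some $\beta\ge1/16$. By (i), they meet by time $C_1t+m+t$ with probability at least $c_0/32$. Restarting completes the proof. ∎

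### 3.2 Results on the Choice of Memory Law

We now answer Q1. The proof extracts weights on the nodes from a competing law, converts their properties into a statement about $P$ alone, and applies that statement to $p^{(m)}$.

**Theorem 1 (Universality).** For every $G$, every $m\ge1$ and every law $q$ of depth $d\ge0$,
$$M(G,p^{(m)})\le C\,(L+d/m)\,\bigl(M(G,q)+m\bigr),$$
$$T(G,p^{(m)})\le C\,(L+d/m)\,\bigl(T(G,q)+m\bigr)\log(n(m+1)).$$

*Proof.* The second bound follows from the first and Proposition 1. Assume $M(G,q)<\infty$, and let $S\ge2$ be the least power of two that is at least $M(G,q)+m$. Put
$$d'=\max(d+1,m)\le S,\qquad\rho=d'/m\le1+d/m.$$
Let $H$ be the least power of two that is at least $(L+\rho)S$. It suffices to verify Proposition 3 with $t=H$ and an absolute $c_0$. In Steps 1–3, lineages use $q$ and $\sigma$ is its mean delay.

**Step 1: the coupling.** Run independent lineages from $x$ and from a $\pi$-distributed node. Let $A,B$ be their steps at the first collision, so $\tau_A=\tau'_B$ and $\mathbb EA,\mathbb EB\le S$. Given the whole second lineage, $A$ is a stopping time for the first. Wald's second identity gives
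$$\mathbb E(\tau_A-\sigma A)^2=\operatorname{Var}(D)\,\mathbb EA\le d'\sigma S,$$
and likewise for $B$. Hence
$$\mathbb E|A-B|\le2\sqrt{d'S}\le2\min(H/L,\sqrt{mH}).$$
Letting the lineages coalesce at their first collision proves (ii).

**Step 2: weights on the nodes.** Let $\varepsilon=1/(2\sigma S)$, and let $\zeta$ be independent with $\Pr(\zeta\ge s)=(1-\varepsilon)^s$. Define $h(v)$ so that $\sigma h(v)$ is the probability that two independent lineages from $(v,0)$ have no collision at times $1,\dots,\zeta$. Decomposing by the last collision up to time $\zeta$ gives, for any start,
$$\sigma\sum_{s\ge0}(1-\varepsilon)^s\sum_vh(v)\Pr(\text{collision at }(v,s))=\Pr(\text{meet by time }\zeta).\tag{4}$$

Start each lineage independently at a $\pi$-distributed node, and at time $i$ with probability $\Pr(D>i)/\sigma$. This start is stationary, so a lineage contains each point $(v,s)$ with probability $\pi(v)/\sigma$. The right side of (4) is at least $1-\varepsilon M(G,q)\ge1/2$. Therefore
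$$\sum_v\pi(v)^2h(v)\ge\frac1{4S}.\tag{5}$$

**Step 3: removing the law $q$.** For a distribution $\nu$ on the nodes, write $\nu_a=\nu P^a$ and $\nu_I=\sum_{a\in I}\nu_a$. For an integer interval $I\subseteq[0,S)$ with largest element $b$, let $y_I=\min(b,\sqrt{d'b})$. Call $I$ *admissible* if $y_I\le4|I|$. We claim that, for every $\nu$ and every family of disjoint admissible intervals,
$$\sum_vh(v)\sum_I\frac{\nu_I(v)^2}{|I|}\le C.\tag{6}$$

For $a\in I$, we have $|\tau_a-\sigma a|\le2\sigma y_I$ with probability at least $1/2$. This follows from Markov's inequality if $y_I=b$, and from Chebyshev's otherwise. As $a$ ranges over $I$, these ranges cover at most $18\sigma|I|$ times, all at most $3\sigma S$. By Cauchy–Schwarz,
$$\sum_{s\le3\sigma S}\Bigl(\sum_{a\in I}\nu_a(v)\Pr(\tau_a=s)\Bigr)^2\ge\frac{\nu_I(v)^2}{72\sigma|I|}.$$
All terms are nonnegative, so the sum of the left sides over $I$ is at most $\sum_{s\le3\sigma S}(\nu Q_s)(v)^2$. Apply (4) with both nodes drawn independently from $\nu$. Since $(1-\varepsilon)^{3\sigma S}\ge c$, we obtain (6).

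**Step 4: repeated collisions under $p^{(m)}$.** From now on, lineages use $p^{(m)}$. Fix $x$ and write $\nu_a=P^a(x,\cdot)$. We will show that
$$U:=\sum_{s<H}\sum_vh(v)Q_s(x,v)^2\le CH/S.\tag{7}$$

Split the steps $[0,H)$ into blocks $\mathcal B_0=\{0\}$ and $\mathcal B_j=[2^{j-1},2^j)$, and let $t_j=|\mathcal B_j|$. Cut $\mathcal B_j$ into intervals of length $\ell_j$, the largest power of two not exceeding
$$\min\Bigl(t_j,\sqrt{d'\min(t_j,S)}\Bigr).$$
Note that $\ell_j\ge\frac12\min(t_j,m)$. Define $z_j\ge0$ by
$$z_j^2=\sum_vh(v)\sum_{I\subseteq\mathcal B_j}\nu_I(v)^2/\ell_j,$$
where $I$ runs over the intervals just constructed.

The intervals in blocks with $t_j<S$ are disjoint and admissible. A block with $t_j\ge S$ consists of $t_j/S$ segments $[a_0,a_0+S)$, whose intervals become admissible when shifted by $-a_0$. We apply (6) to each such segment with initial distribution $\nu_{a_0}$. Thus
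$$\sum_{t_j<S}z_j^2\le C,\qquad z_j^2\le Ct_j/S\quad\text{if }t_j\ge S.\tag{8}$$

Let $g(a,b)=\Pr(\tau_a=\tau'_b)$ for independent lineages, and put
$$U_{ij}=\sum_vh(v)\sum_{a\in\mathcal B_i,\,b\in\mathcal B_j}\nu_a(v)\nu_b(v)g(a,b).$$
Since $\tau_a\ge a$, we have $U\le\sum_{i,j}U_{ij}$.

*Equal blocks.* Clearly $U_{00}=z_0^2$. For $j\ge1$, put $t=t_j$, let $f$ be the mass function of $\tau_t$, and let $r$ be that of $\tau_t-\tau'_t$. Because $p^{(m)}$ is nonincreasing, the difference of two independent delays is symmetric and unimodal. Convolution preserves this property, so $r(y)$ is nonincreasing in $|y|$.

For $a\in\mathcal B_j$, write $\theta_a=\tau_a-\tau_t$, which is independent of $\tau_t$. Jensen's inequality and $|\theta_a-\theta_b|\ge|a-b|$ give, for each node $v$,
$$\sum_{a,b\in\mathcal B_j}\nu_a(v)\nu_b(v)g(a,b)=\Bigl\|\mathbb E\sum_{a\in\mathcal B_j}\nu_a(v)f(\cdot-\theta_a)\Bigr\|_2^2\le\sum_{a,b\in\mathcal B_j}\nu_a(v)\nu_b(v)r(a-b).$$
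For a fixed interval $I$, monotonicity of $r$ gives
$$\sum_{I'}\max_{a\in I,\,b\in I'}r(a-b)\le3r(0)+1/\ell_j.$$
Using $2\nu_I\nu_{I'}\le\nu_I^2+\nu_{I'}^2$ and $r(0)\le C\kappa(t_j)$, we conclude that
$$U_{jj}\le C\bigl(1+\ell_j\kappa(t_j)\bigr)z_j^2.\tag{9}$$

*Different blocks.* The kernel $g$ is positive semidefinite, so $U_{ij}\le(U_{ii}+U_{jj})/2$. We use this when $|i-j|\le2$.

If $j\ge i+3$, $a\in\mathcal B_i$ and $b\in\mathcal B_j$, then $\mathbb E\tau_a\le b/2$. Markov's and Chebyshev's inequalities give $\Pr(\tau_a\ge b)\le Ca\min(b,m)/b^2$. Since $\tau'_b\ge b$,
$$g(a,b)\le\Pr(\tau_a\ge b)\max_s\Pr(\tau'_b=s)\le C\ell_j\kappa(t_j)\,t_i/t_j^2.$$
By Cauchy–Schwarz, $\sum_vh(v)\nu_{\mathcal B_j}(v)^2\le t_jz_j^2$, and hence
$$U_{ij}\le C\ell_j\kappa(t_j)\,(t_i/t_j)^{3/2}z_iz_j.\tag{10}$$

*Summation.* Let $\eta_j=\min(1,S/t_j)$. By (2) and $m\le d'\le S$,
$$1+\ell_j\kappa(t_j)\le C\lambda_j,\qquad\text{where }\lambda_j=1+L\eta_j^2+\sqrt{\rho\eta_j}.$$
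For $t_j\ge S$ this uses $e^{-t_j/(8m)}\le8S/t_j$. The sequence $\lambda_j$ is nonincreasing, so (9) and (10) give $U\le C\sum_j\lambda_jz_j^2$. By (8),
$$U\le C(L+\sqrt\rho)+C\sum_{S\le t_j<H}\Bigl(\frac{t_j}S+\frac{LS}{t_j}+\sqrt{\frac{\rho t_j}S}\Bigr)\le C\Bigl(L+\frac HS+\sqrt{\frac{\rho H}S}\Bigr).$$
As $H/S\ge L+\rho$, this proves (7).

**Step 5: conclusion.** Start two independent lineages from $\pi$. By Proposition 2(a) and (5), the expected total $h$-weight of their collisions before time $H$ is
$$\sum_{s<H}u_s^2\sum_v\pi(v)^2h(v)\ge\frac H{64S}.$$
By (1) and (7), they meet before time $H$ with probability at least $c$. This is condition (i). ∎

Taking $m=1$ and recalling that $d\le M(G,q)$ limits what depth can achieve on any single graph.

**Corollary 1 (Many Layers vs One).** For every $G$ and every law $q$ of depth $d\ge0$,
$$M\bigl(G,(\tfrac12,\tfrac12)\bigr)\le C(d+1)M(G,q)\le2C\,M(G,q)^2.$$

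### 3.3 Results on Depth and Speed

To answer Q2 without the logarithmic loss in Proposition 1, we follow all lineages at once. Lineages again use $p^{(m)}$. Define
$$\Gamma(s)=\sum_v\max_xQ_s(x,v),\qquad\Lambda(t)=\sum_{s<t}\Gamma(s).$$

**Proposition 4.** We have $n\le1+2K$ and, for $t\ge1$,
$$\Lambda(t)\le C\bigl(t+KL^2+K\sqrt{t/m}\bigr).$$

*Proof.* We first show that, for every interval $I$ of steps,
$$\sum_v\max_x\sum_{a\in I}P^a(x,v)\le|I|+2K.\tag{11}$$
Stopping at the first visit to $v$ during $I$ bounds the inner sum by $\sum_{a<|I|}P^a(v,v)$.

Start the chain at $v$, run it for $|I|$ steps, then until it reaches an independent $\pi$-distributed target, and then until it reaches $v$. This stopping time has mean $|I|+K+K_v$, where $K_v$ is the mean hitting time of $v$ from $\pi$. For a positive integrable stopping time at which the chain is back at $v$, the expected number of earlier visits to $v$ is $\pi(v)$ times its mean (Aldous and Fill 2002, Chapter 2). Since $\sum_v\pi(v)K_v=K$, this proves (11). The case $I=\{0\}$ gives $\Gamma(0)=n\le1+2K$.

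For $s\ge1$, let $k(s)$ be the first $k$ with $W_1+\dots+W_k\ge s$. Then $\tau_a=s$ forces $a\ge k(s)$. Proposition 2(c) and (11) give
$$\Gamma(s)\le u_s+CK\,\mathbb E[1/\Delta_{k(s)}].$$
Each $k$ equals $k(s)$ for exactly $W_k$ values of $s$, and $k(s)\le s$. Since $W_k$ is independent of $\Delta_{k-1}$,
$$\sum_{s=1}^t\mathbb E\frac1{\Delta_{k(s)}}\le\sum_{k=1}^t\mathbb E\frac{W_k}{\Delta_k}\le1+\frac52\sum_{k=1}^{t-1}\kappa(k)\le C\bigl(L^2+\sqrt{t/m}\bigr),$$
where the last step uses (2). ∎

The quantity $\Lambda$ controls collisions from any starting distribution. Let $\xi,\xi'$ be independent lineages with the same arbitrary starting law, and let $\mu(v,s)=\Pr((v,s)\in\xi)$. Define
$$Z(\xi,\xi')=\sum_{(v,s)\in\xi\cap\xi',\ s<t}\frac1{\mu(v,s)}.$$
Then $\mathbb E[Z\mid\xi]=|\xi|$, the number of points of $\xi$ before time $t$. The Markov property gives $\sum_x\mu(x,s)Q_{s'-s}(x,v)\le\mu(v,s')$ for $s\le s'$. Omitting points with $\mu=0$, we obtain
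$$\mathbb EZ^2\le2\sum_{s\le s'<t}\sum_{x,v}\frac{\mu(x,s)Q_{s'-s}(x,v)^2}{\mu(v,s')}\le2\sum_{s\le s'<t}\Gamma(s'-s)\le2t\Lambda(t).\tag{12}$$

**Proposition 5 (Halving).** Start $N$ coalescing lineages from arbitrary points with times in $\{0,\dots,m\}$. For $t\ge8m$, let $N'$ be the number of distinct first points that they reach at times at least $t$. Then
$$\mathbb EN'\le N/2+C\Lambda(t)/t.$$

*Proof.* We use the immortal-particle comparison of Oliveira (2012) and Kanade, Mallmann-Trenn, and Sauerwald (2019). Run independent lineages $\xi_1,\dots,\xi_N$ from the given points, and mark each independently with probability $1/4$. Marked lineages never die. An unmarked lineage dies if it collides with a marked one before time $t$.

The number of survivors stochastically dominates $N'$. Indeed, process the times in increasing order. At each point of the coalescing system, use the next jump of a living lineage at that point, choosing a marked one if possible. These jumps have the correct law, and every point of the coalescing system remains occupied by a living lineage.

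Define $\mu$ and $Z$ using a uniformly chosen one of the $N$ starting points. Let $\xi'_1,\dots,\xi'_N$ be independent copies of the lineages, and put
$$F_i=\frac4N\sum_{j\ne i,\ j\text{ marked}}Z(\xi_i,\xi_j).$$
Given $\xi_i$, the mean of $F_i$ is $|\xi_i|-\frac1N\mathbb E[Z(\xi_i,\xi'_i)\mid\xi_i]$, and its variance is at most $\frac4{N^2}\sum_{j\ne i}\mathbb E[Z(\xi_i,\xi'_j)^2\mid\xi_i]$. Adding the squared bias and using (12),
$$\sum_i\mathbb E(|\xi_i|-F_i)^2\le\frac4{N^2}\sum_{i,j}\mathbb EZ(\xi_i,\xi'_j)^2\le8t\Lambda(t).$$
An unmarked survivor has $F_i=0$. The expected number of unmarked survivors with $|\xi_i|\ge t/16$ is therefore at most $C\Lambda(t)/t$.

If $|\xi_i|<t/16$, then $\tau_{\lfloor t/16\rfloor}\ge t$. This has probability at most $(m+t/8)/t\le1/4$. Such lineages and the marked lineages each contribute at most $N/4$ in expectation. ∎

**Theorem 2 (Consensus Time).** For every $G$ with average hitting time $K$ and every $m\ge1$,
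$$T(G,p^{(m)})\le C\Bigl(\frac{K^2}m+KL^2+mL\Bigr).$$

*Proof.* Let $t=\lceil K^2/m+KL^2+m\rceil$, so that $\Lambda(t)\le Ct$. For two lineages started from $\pi$, we have $\mathbb EZ=\sum_{s<t}u_s\ge t/4$. By (12),
$$\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c.$$
This is condition (i) of Proposition 3. For (ii), let $A$ be the time at which $X$ reaches an independent $\pi$-distributed target, and put $B=0$ and $Y_i=X_{A+i}$. Then $\mathbb EA=K\le\min(t/L,\sqrt{mt})$. Hence $M(G,p^{(m)})\le Ct$.

Now start all $n(m+1)$ lineages, and let $J=\lceil\log_2(n(m+1))\rceil$. Run successive phases $j=J,J-1,\dots,0$, of lengths
$$s_j=\bigl\lceil8m+(2/3)^jKL^2+(4/9)^jK^2/m\bigr\rceil.$$
Proposition 4 gives $\Lambda(s_j)/s_j\le C(3/2)^j$. By Proposition 5, the expected number of lineages left at the end is at most
$$2^{-J-1}n(m+1)+C\sum_{j=0}^J2^{-j}(3/2)^j\le C.$$
Any $N$ lineages all merge in expected time at most $(N-1)M$, so the remaining expected time is at most $Ct$.

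The phases last at most $C(mJ+KL^2+K^2/m)$ in total. Finally, $n\le1+2K$ gives
$$m\ln n\le m\ln m+m\ln(1+2K/m)\le mL+2K,$$
so $mJ\le C(mL+K)$. ∎

## 4 Lower Bounds on Duration of Processes

We first settle Q3. The directed cycle on $n$ nodes has $P(x,x+1)=1$ on $\mathbb Z_n$ and $K=(n-1)/2$.

**Theorem 3 (Directed Cycles).** On the directed cycle, every law $q$ of depth at most $m$, where $m\ge1$, satisfies
$$3T(G,q)\ge M(G,q)\ge c\Bigl(\frac{n^2}m+n\ln^2n\Bigr).$$
This holds even with two colours.

*Proof.* We may assume that $n$ is large and $M$ is finite. Start independent lineages at node $0$ and at a uniform node $y$. Their steps $a,b$ collide exactly when $\tau_a=\tau'_b$ and $a-b\equiv y\pmod n$.

Let $A$ be the step of the first lineage at the first collision, and put $k=\lceil2\mathbb EA\rceil$. Then $\Pr(A\le k)\ge1/2$. Since $\mathbb EA\ge1-1/n\ge1/2$, Wald's identity gives
$$M\ge\sigma\,\mathbb EA\ge\sigma k/4.\tag{13}$$

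As $y$ is uniform, the expected number of collisions with $a\le2k$ is at most $(2k+1)/n$. Given $A\le k$, it is at least $\Phi=\sum_{a=0}^k\Pr(\tau_a=\tau'_a)$. Hence
$$n\Phi\le6k.\tag{14}$$
In particular, $k\ge n/6$.

Let $\varphi(\theta)=|\mathbb Ee^{i\theta D}|^2\in[0,1]$. Fourier inversion gives
$$\Phi=\frac1\pi\int_0^\pi\sum_{a=0}^k\varphi(\theta)^a\,d\theta\ge c\int_0^1\frac{d\theta}{1/k+1-\varphi(\theta)}.$$
We bound this integral in two ways.

First, $1-\varphi(\theta)\le\theta^2\operatorname{Var}D\le\theta^2(m+1)\sigma$. Integrating up to $(k(m+1)\sigma)^{-1/2}$ gives $\Phi\ge ck/\sqrt{km\sigma}$. By (14), $\sigma k\ge cn^2/m$.

Second, $1-\varphi(\theta)=\mathbb E[1-\cos(\theta(D-D'))]$ for an independent delay $D'$, so
$$\int_0^\infty\frac{1-\varphi(\theta)}{\theta^2}\,d\theta=\frac\pi2\,\mathbb E|D-D'|\le\pi\sigma.$$
By Cauchy–Schwarz,
$$\ln^2k=\Bigl(\int_{1/k}^1\frac{d\theta}\theta\Bigr)^2\le\int_{1/k}^1\frac{d\theta}{1/k+1-\varphi}\ \int_{1/k}^1\frac{1/k+1-\varphi}{\theta^2}\,d\theta\le C\Phi\sigma.$$
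By (14), $\sigma k\ge cn\ln^2k\ge cn\ln^2n$. Both claims now follow from (13) and Proposition 1. ∎

**Corollary 2 (The Trade-off).** For integers $K\ge2$ and $1\le m\le K$,
$$\inf_{p}\ \sup_{G}\ T(G,p)=\Theta\Bigl(\frac{K^2}m+K\log^2K\Bigr),$$
where $p$ has depth at most $m$ and $G$ has average hitting time at most $K$. The order is the same if $p$ may depend on $G$.

*Proof.* Use Theorem 2, and Theorem 3 with $n=2K+1$. ∎

The worst-case speed-up is therefore linear in the number of layers until $m$ has order $K/\log^2K$, where it saturates. Long directed cycles also show that the factor $d+1$ in Corollary 1 is sharp up to a constant.

We turn to Q4. Every law must neglect some range of delays, and we build a graph on which that range matters.

**Theorem 4 (Cost of an Unknown Network).** For all sufficiently large $m$ and every memory law $p$, of any depth, there are a graph $G$ and a law $q$ of depth at most $m$ such that
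$$M(G,q)\ge m\qquad\text{and}\qquad M(G,p)\ge c\,\frac L{\ln^2L}\,M(G,q).$$

*Proof.* Let $D$ be the delay of $p$, with mean $\sigma$, and put $w=\lceil L\rceil$. There are at least $cL$ powers of two $r\ge1$ with $rw^2\le m$. Writing $x=\sigma rw$, we have $\sum_r\min(x,D^2/x)\le4D$. So for one such $r$, with $k=rw^2$,
$$\mathbb E\min(1,D^2/x^2)\le C/k.\tag{15}$$

Define $G$ on $\mathbb Z_n$, where $n$ will be large. With probability $1/k$, a step *resets* to a uniform node. Otherwise, it advances by one with probability $1/r$ and stays in place with the remaining probability.

For a given law, let $U$ be the expected number of collisions of two independent lineages from $(0,0)$, computed on $\mathbb Z$ with each lineage killed at its first reset. Then $1\le U\le k$. Also $U=\sum_z\mu(z)^2$, where $\mu(z)$ is the probability that a killed lineage contains the point $z$.

**The law $p$ has large $U$.** Let $\tilde\sigma=\mathbb E\min(D,x)\le\sigma$, and let $a\le c_1k$ for a small absolute constant $c_1$. By (15), a union bound and Chebyshev's inequality, the following event has probability at least $1/2$: the first $a$ steps contain no reset and no delay above $x$, and
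$$|\tau_a-\tilde\sigma a|\le x,\qquad|X_a-a/r|\le w.$$
Cutting $[0,k]$ into $w$ ranges of length $rw$ shows that at most $Cw^2x$ points satisfy these inequalities for some $a\le k$. Their total $\mu$-mass is at least $ck$. By Cauchy–Schwarz,
$$U(p)\ge\frac{ck^2}{w^2x}=\frac{crw}\sigma.\tag{16}$$

**A law $q$ with small $U$.** Draw a window $W\in\{1,\dots,k\}$ with
$$\Pr(W>y)=\frac1{4\max(y,r)\ln w}\qquad(y=1,\dots,k-1),$$
and take the delay uniform on $\{1,\dots,W\}$. The depth is below $m$. Since $\mathbb EW\le2$, equation (3) gives $u_s\ge1/2$.

Let $W_b^*$ be the largest of the first $b$ windows of the second lineage, with $W_0^*=1$. Given those windows, the probabilities of $\tau_a=\tau'_b$ are each at most $1/W_b^*$ and sum over $a$ to at most one. For walks $X,Y$ on $\mathbb Z$ without resets, $\sum_a\Pr(X_a=Y_b)=r$. Hence
$$U(q)\le\sum_b(1-1/k)^b\,\mathbb E\min(1,r/W_b^*)=\int_r^\infty\frac r{y^2}\sum_b(1-1/k)^b\Pr(W_b^*\le y)\,dy.$$
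The inner sum is at most $1/\Pr(W>y)\le4y\ln w$ for $r\le y<k$, and is always at most $k$. Thus
$$U(q)\le8r\ln^2w+r.\tag{17}$$

**From $U$ to $M$.** Consider either law, with its own $\sigma$, $U$ and $M$. Use the stationary start from Step 2 of Theorem 1, so that the expected number of collisions per unit time is $1/(n\sigma^2)$. With $t=\lfloor2M\rfloor+1$, the lineages meet before $t$ with probability at least $1/2$. This forces $t\ge n/2$. For large $n$, the $t$ times starting with a collision therefore contain at least $U/2$ collisions in expectation. It follows that $2t/(n\sigma^2)\ge U/4$, and so
$$M\ge n\sigma^2U/24.$$
By (16), $M(G,p)\ge cnrw$. Also $M(G,q)\ge m$ for large $n$.

For an upper bound on $M(G,q)$, take $t=\lceil nU(q)\rceil$. After a reset, the node of a lineage is uniform and independent of the delays and of the other lineage. A lineage has $k$ points before its first reset in expectation, and $u_s\ge1/2$. So from any start, the expected number of collisions before $t$ is at least $(t/4-2k)/n\ge U(q)/8$ for large $n$. From a common point, it is at most $U(q)+o(1)+t/n\le3U(q)$. Here the $o(1)$ term, as $n\to\infty$, accounts for lineages that take $n$ steps without a reset.

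By (1), restarting and (17), $M(G,q)\le24t\le Cnr\ln^2w$. Comparing the two meeting times proves the theorem. ∎

## 5 Related Work

The protocol and the question of trading layers for speed are due to Kohan Marzagão et al. (2021). Our lineages describe random walks on their memory graph. On a complete graph, they are the genealogies of seed bank models (Kaj, Krone, and Lascoux 2001). For linear averaging, which has different dynamics, memory depth has been studied by Sarlette (2014) and Wang et al. (2026).

Without memory, consensus time is at most a constant times the maximum hitting time for reversible chains in continuous time (Oliveira 2012) and for lazy reversible chains (Oliveira and Peres 2019). Kanade, Mallmann-Trenn, and Sauerwald (2019) compare coalescence and meeting times on undirected graphs. Sharp results without reversibility are known under mean-field conditions (Oliveira 2013) and for random directed graphs (Avena et al. 2024). Theorem 2 applies to every strongly connected directed graph. With depth of order $K$, it gives consensus within a factor $O(\log^2K)$ of the average hitting time, and Theorem 3 shows that this factor is necessary in the worst case.

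Spreading effort evenly over scales is a familiar idea in navigation and search (Kleinberg 2000; Dietzfelbinger et al. 2010). The closest analogues of our results are by Guinard and Korman. They analyse walks with several step lengths on a cycle (2020), and the $n^2/m$ part of Theorem 3 parallels their lower bound in terms of the longest step. They also show that inverse-square Lévy walks are nearly optimal for targets of all sizes in two dimensions (2021). Those results concern one searcher in a fixed geometry, whereas Theorem 1 compares memory laws on every graph.

The smoothing effect of heavy-tailed time changes also appears in operator theory (Dungey 2011). The quantity $\log\Gamma(s)$ is a form of maximal leakage (Issa, Wagner, and Kamath 2020), and (4) is the classical last-exit decomposition.

## 6 Conclusions and Future Work

A single inverse-square law competes on every graph with all laws of at most the same depth, up to logarithmic factors and an additive depth term. For $m\le K$, it also attains the optimal worst-case consensus time $\Theta(K^2/m+K\log^2K)$.

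Several questions remain. Theorems 1 and 4 leave a gap of order $(\log\log m)^2$ for meeting times. We do not know whether the extra factor $\log(nm)$ for full consensus can be replaced by an additive term. Our bounds show that a sufficiently large fixed depth beats every one-layer law on long directed cycles, but they are not fine enough to compare two layers with one. Finally, our lower bounds do not cover laws that vary between agents or between rounds.
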